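# A SECOND DERIVATIVE SQP METHOD: THE LIMITS OF GLOBAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP method of Gould and Robinson combines a predictor step based on a positive definite matrix $B_k$, a Cauchy step based on a second matrix $H_k$, and an optional accelerator step. Suppose that the iterates are bounded, $\|B_k\|=O(k^\beta)$, and $\|H_k\|=O(k^\gamma)$ with $\gamma\le1$. We show that the least criticality measure over $k$ iterations is guaranteed to be $o(k^{-\theta})$ if and only if $4\theta+2\beta+\gamma\le1$. Thus the complexity exponent for bounded matrices is four, and with bounded $H_k$ the critical growth of $B_k$ is $k^{1/2}$. The lower bounds use nonconvex problems with one bound constraint, and $B_k$ is generated from the identity by full-memory BFGS updates that satisfy Powell's curvature condition and need no damping. With exact Hessians and an equality-constrained accelerator, the iterates can converge to a point that is not a KKT point. On the same problem, omitting the accelerator gives a critical limit point. For bounded iterates and bounded $H_k$, one additional safeguarded update per iteration gives the rate $o(k^{-1/2})$ with any accelerator.

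**Key words.** sequential quadratic programming, $\ell_1$-penalty function, BFGS update, worst-case complexity, counterexample

**AMS subject classifications.** 65K05, 90C30, 90C53, 90C55, 90C60

## 1. Introduction

This paper concerns the sequential quadratic programming (SQP) method of Gould and Robinson [7] for the problem

$$(\ell_1\text{-}\sigma)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ \phi(x)=f(x)+\sigma\|[c(x)]^-\|_1 .$$

Here $f$ and $c$ are of class $C^2$, $\sigma>0$, and $[c]^-=\min(0,c)$ componentwise. The underlying nonlinear program is

$$(\text{NP})\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge0 .$$

The method uses two matrices. A positive definite $B_k$ defines a convex *predictor* subproblem. A possibly indefinite $H_k$, normally the Hessian of the Lagrangian, defines a *Cauchy* step along the predictor and an optional *accelerator* step. If the iterates and both matrix sequences are bounded, then some iterate or limit point is critical, whichever accelerator is used [7, Theorem 4.3]. Gould and Robinson add that $H_k$ may grow linearly if a radius update is modified, and point to quasi-Newton formulas as a reason for allowing this. The natural quasi-Newton matrix in their method, however, is $B_k$; see also [8]. We ask how far the assumption on $B_k$ may be relaxed, and what rate accompanies their theorem.

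For methods with one matrix the answers are known. Powell [14] and, for composite functions such as $\phi$, Yuan [15] proved convergence of trust-region methods under linear growth. Cartis, Gould, and Toint [3] obtained the complexity $O(\epsilon^{-2})$ for first-order composite trust-region methods. Leconte and Orban [9] and Diouane, Habiboullah, and Orban [6] found the sharp order $\epsilon^{-2/(1-\beta)}$ under growth with exponent $\beta<1$, using prescribed matrices in their examples.

Linear growth matters because it is what the BFGS formula guarantees when the steps $s$ and gradient differences $q$ satisfy Powell's condition

$$0<\|q\|^2\le M\,q^Ts. \tag{1.1}$$

The same condition underlies the convergence of line-search BFGS methods [12, 1]. The counterexamples of Dai [4], Mascarenhas [11], and Diao [5] for those methods lie outside it.

We show that the two-matrix method behaves differently.

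* Its guarantees are governed by the inequality $4\theta+2\beta+\gamma\le1$ of the abstract (Theorems 3.1 and 4.5). With bounded iterates and matrices, it needs $O(\epsilon^{-4})$ iterations to reduce the criticality measure to $\epsilon$, and no smaller exponent is valid.
* It can converge to a noncritical point with exact Hessians and BFGS predictor matrices satisfying (1.1). This happens although all subproblems are solved exactly, no trust-region constraint is active, and the actual and predicted decreases always agree.
* The accelerator causes this failure (Corollary 4.6). BFGS corrects a matrix along the step taken, and the accelerator turns that step away from the predictor. An extra update along the predictor removes the difficulty (Theorem 3.3).

The examples are nonconvex, use full-memory updates, and have a dimension that depends on the exponents and on the smoothness required. They cover the three accelerator subproblems specified in [7], but not the implicitly constrained family sketched in its section 2.3.3. For the two equality-constrained accelerators, the false limit is not a KKT point of (NP). For the inequality-constrained accelerator, it is noncritical for $\phi$ but is a KKT point whose multiplier exceeds $\sigma$.

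Several tools are borrowed. The trace and determinant argument is due to Powell [12] and Byrd and Nocedal [1]. Prescribing a trajectory and then interpolating is the approach of [2, 4, 11]. In particular, we exploit the observation of [2] that Newton's method can be slow, and we interpolate with disjointly supported corrections, as in [10].

Section 2 recalls the method and estimates its steps. Section 3 gives the upper bounds, section 4 constructs the examples, and section 5 concludes.

**General notation.** Unsubscripted norms are Euclidean or spectral. We write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, and $\mathcal L(x,y)=f(x)-y^Tc(x)$. A subscript $k$ denotes evaluation at $x_k$. The three models of $\phi$ are

$$M_k^L(s)=f_k+g_k^Ts+\sigma\|[c_k+J_ks]^-\|_1,\quad M_k^B(s)=M_k^L(s)+\tfrac12s^TB_ks,\quad M_k^H(s)=M_k^L(s)+\tfrac12s^TH_ks,$$

and $\Delta M(s)=M(0)-M(s)$ for each of them. The criticality measure is

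$$\chi_k=\max_{\|s\|_\infty\le1}\Delta M_k^L(s).$$

It is continuous in $x_k$ and vanishes exactly at critical points of $\phi$ [7, Lemma 1.1]. A run stops if $\chi_k=0$, and our upper bounds concern runs that do not stop. The letter $C$ denotes a positive constant, independent of the iteration, whose value may change from line to line.

## 2. Step computation

### 2.1. The algorithm

Algorithm 3.1 of [7] has parameters $0<\eta_S\le\eta_{VS}<1$, $0<\eta<1$, $0<\eta_c<1<\eta_e$, $\tau_f>0$, and radii $0<\Delta_0\le\Delta_u$. The predictor $s_k^P$ minimizes $M_k^B$ over $\|s\|_\infty\le\Delta_k$. The Cauchy step is $s_k^{CP}=\alpha_ks_k^P$, where $\alpha_k$ minimizes $M_k^H(\alpha s_k^P)$ over $[0,1]$. The full step $s_k$ is either $s_k^{CP}$ or is formed with an accelerator step $s_k^A$. It always satisfies

$$\Delta M_k^H(s_k)\ge\eta\,\Delta M_k^H(s_k^{CP})\quad\text{and}\quad\|s_k\|_\infty\le(1+\tau_f)\Delta_k. \tag{2.1}$$

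The three accelerator subproblems are as follows.

* **(EQP)** Minimize $(g_k+H_ks_k^P)^Ts+\frac12s^TH_ks$ subject to $\|s\|\le\tau_f\Delta_k$ and to $[J_ks]_i=0$ whenever $[c_k+J_ks_k^P]_i\le0$. The full step is $s_k^P+s_k^A$ if this satisfies (2.1), and $s_k^{CP}$ otherwise.
* **(EQP-ACP)** Solve the same subproblem with $s_k^P$ replaced by an approximate Cauchy point, which we take on the segment from $0$ to $s_k^P$. Add $s_k^A$ to that point, shortening it only if another linearized constraint would be violated.
* **(EIQP)** Locally minimize $M_k^H(s_k^{CP}+s)$ subject to $\|s\|_\infty\le\tau_f\Delta_k$, the linearized constraints that hold at $s_k^{CP}$, and a descent-constraint. When all linearized constraints hold at $s_k^{CP}$, the descent-constraint is $(g_k+H_ks_k^{CP})^Ts\le0$. The full step is $s_k^{CP}+s_k^A$ whenever adding $s_k^A$ does not increase $M_k^H$.

Let $r_k=(\phi_k-\phi(x_k+s_k))/\Delta M_k^H(s_k)$. The step is accepted if $r_k>0$. We call the iteration *successful* if $r_k\ge\eta_S$ and *very successful* if $r_k\ge\eta_{VS}$. The next radius is $\min(\eta_e\Delta_k,\Delta_u)$ after a very successful iteration, $\Delta_k$ after any other successful iteration, and $\eta_c\Delta_k$ otherwise.

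### 2.2. The predictor and Cauchy steps

Define

$$D_k=\Delta M_k^L(s_k^P)\quad\text{and}\quad\Phi_k=\Delta M_k^H(s_k^{CP}).$$

We need versions of the estimates in [7, section 2] that involve $B_k$ only along the predictor. They use a number $b\ge1$ such that

$$\|B_ks_k^P\|^2\le b\,(s_k^P)^TB_ks_k^P. \tag{2.2}$$

Any $b\ge\max(1,\|B_k\|)$ has this property.

**LEMMA 2.1.** *We have $(s_k^P)^TB_ks_k^P\le D_k$ and $\Phi_k\ge\frac12\alpha_kD_k$. If $\Gamma>0$ and $(s_k^P)^TH_ks_k^P\le\Gamma$, then*

$$\Phi_k\ge\tfrac12\min(D_k,\,D_k^2/\Gamma). \tag{2.3}$$

*If (2.2) holds and $\chi_k\ge\epsilon$ for some $\epsilon\in(0,1]$, then*

$$D_k\ge\frac{\epsilon}{4n}\min\Big(\Delta_k,\frac\epsilon b\Big). \tag{2.4}$$

*Proof.* Optimality of $s_k^P$ for the convex predictor problem gives

$$\Delta M_k^L(s)\le D_k+(B_ks_k^P)^T(s-s_k^P)\quad\text{for }\|s\|_\infty\le\Delta_k .$$

The choice $s=0$ proves the first claim. Now let $t=\min(1,\Delta_k)$, and let $s$ be $t$ times a maximizer in the definition of $\chi_k$. Concavity of $\Delta M_k^L$ and (2.2) yield $t\epsilon\le D_k+t\sqrt{nbD_k}$. Hence $D_k\ge t\epsilon/2$ or $D_k\ge\epsilon^2/(4nb)$, which implies (2.4).

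Concavity also gives $\Phi_k\ge\alpha D_k-\frac12\alpha^2\Gamma$ for $\alpha\in[0,1]$. Taking $\alpha=\min(1,D_k/\Gamma)$ proves (2.3).

Finally, for $t\in[0,1]$,

$$\Phi_k\ge t\,\Delta M_k^L(s_k^{CP})-\tfrac12t^2(s_k^{CP})^TH_ks_k^{CP},$$

with equality at $t=1$. The derivative of the right-hand side at $t=1$ is therefore nonnegative. Thus $\Phi_k\ge\frac12\Delta M_k^L(s_k^{CP})\ge\frac12\alpha_kD_k$. ∎

**COROLLARY 2.2.** *Let the iterates be bounded. There is a constant $C_0$, independent of $k$, $\epsilon$, $b$, and $h$, with the following property. If (2.2) holds, $\chi_k\ge\epsilon$, and $\|H_k\|\le h$, where $0<\epsilon\le1\le h$, then*

$$\Phi_k\ge\frac1{C_0}\min\Big(\epsilon\Delta_k,\frac{\epsilon^4}{b^2h}\Big), \tag{2.5}$$

*and iteration $k$ is very successful if $\Delta_k\le\epsilon/(C_0(b+h))$.*

*Proof.* Inequality (2.4) and $\Delta_k\le\Delta_u$ give $D_k/\Delta_k\ge\epsilon^2/(Cb)$. Applying (2.3) with $\Gamma=nh\Delta_k^2$ proves (2.5).

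If $\Delta_k\le\epsilon/(b+h)$, the same two inequalities give $\Phi_k\ge\min(\epsilon\Delta_k,\epsilon^2/h)/C=\epsilon\Delta_k/C$. All iterates and trial points lie in a fixed ball, so Taylor's theorem and (2.1) give $|\phi(x_k+s_k)-M_k^H(s_k)|\le Ch\Delta_k^2$. Therefore $|1-r_k|\le Ch\Delta_k/\epsilon$, and the last claim follows for $C_0$ large enough. ∎

### 2.3. The trust-region radius

Put $\kappa=\frac12\log(1/\eta_c)/\log(\eta_e/\eta_c)$.

**LEMMA 2.3.** *Let the iterates be bounded. Suppose that $\chi_j\ge\epsilon$, $\|B_j\|\le b$, and $\|H_j\|\le h$ for all $j<k$, where $0<\epsilon\le1$ and $b,h\ge1$. Then $\Delta_j\ge\epsilon/(C(b+h))$ for $j\le k$, and at least*

$$\kappa k-C\log\big((b+h)/\epsilon\big)$$

*of the iterations $\lfloor k/2\rfloor\le j<k$ are successful. Here $C$ is independent of $k$, $\epsilon$, $b$, and $h$.*

*Proof.* Corollary 2.2 and induction give $\Delta_j\ge\min\big(\Delta_0,\eta_c\epsilon/(C_0(b+h))\big)$. If $S$ of the stated iterations are successful, then $\Delta_k\le\Delta_u(\eta_e/\eta_c)^S\eta_c^{k/2}$. Taking logarithms completes the proof. ∎

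## 3. Convergence

### 3.1. Arbitrary predictor matrices

**THEOREM 3.1.** *Let $\theta,\beta,\gamma\ge0$ satisfy $4\theta+2\beta+\gamma\le1$. If the iterates are bounded, $\|B_k\|=O(k^\beta)$, and $\|H_k\|=O(k^\gamma)$, then $\min_{j<k}\chi_j=o(k^{-\theta})$.*

*Proof.* Suppose not. Then there are $\epsilon_0\in(0,1]$ and arbitrarily large $k$ such that

$$\chi_j\ge\epsilon:=\epsilon_0k^{-\theta}\quad\text{for all }j<k. \tag{3.1}$$

Apply Lemma 2.3 with $b=Ck^\beta$ and $h=Ck^\gamma$. For large $k$, at least $\kappa k/2$ of the iterations $\lfloor k/2\rfloor\le j<k$ are successful. By (2.1), (2.5), and the lower bound on the radius, each reduces $\phi$ by at least

$$\frac1C\min\Big(\frac{\epsilon^2}{b+h},\frac{\epsilon^4}{b^2h}\Big)\ge\frac{\epsilon_0^4}{Ck}.$$

No iteration increases $\phi$, so $\phi_{\lfloor k/2\rfloor}-\phi_k\ge\epsilon_0^4/C$ for arbitrarily large $k$. This is impossible, since $\{\phi_k\}$ converges. ∎

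The case $(\theta,\beta,\gamma)=(0,0,1)$ shows that linear growth of $H_k$ requires no change to the radius update. The case $(\frac14,0,0)$ gives $O(\epsilon^{-4})$ iterations under the assumptions of [7, Theorem 4.3].

A small example explains the fourth power. For $0<\epsilon\le\frac12$ take

$$f(u,v)=\tfrac12u^2-\epsilon v,\qquad c(u,v)=\epsilon^{-1}-v,\qquad B_k=\operatorname{diag}(\epsilon^2,1),\qquad x_0=(\epsilon^2,0),$$

with $\sigma=\Delta_0=\Delta_u=1$, exact Hessians, and no accelerator. At $(\pm\epsilon^2,v)$ with $v\le\epsilon^{-1}-1$ we have $\chi_k>\epsilon$, $s_k^P=(\mp1,\epsilon)$, and $\alpha_k=2\epsilon^2$. The next iterate is $(\mp\epsilon^2,v+2\epsilon^3)$. At least $\frac14\epsilon^{-4}$ iterations are therefore needed, although $\phi_0-\inf\phi\le2$.

This example uses a hand-picked matrix, depends on $\epsilon$, and omits the accelerator. Section 4 removes all three restrictions.

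### 3.2. BFGS predictor matrices

The BFGS update of a positive definite $B$ by a pair $(s,q)$ with $q^Ts>0$ is

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{qq^T}{q^Ts}. \tag{3.2}$$

Fix $M\ge2$. A *safeguarded update* first tests whether

$$q^Ts\ge\tfrac15s^TBs\quad\text{and}\quad\|q\|^2\le M\,q^Ts. \tag{3.3}$$

It replaces $q$ by $s$ if either test fails, and then applies (3.2). The first test is the one used in Powell's damping [13], and the second is (1.1). Every pair in the runs constructed in section 4 passes both tests, so those runs are the same for plain, damped, and safeguarded BFGS.

We consider two rules, applied at every iteration whether or not the step is accepted.

* **Rule S.** Make a safeguarded update with the secant pair $\big(s_k,\ \nabla_x\mathcal L(x_k+s_k,y_k)-\nabla_x\mathcal L(x_k,y_k)\big)$, where $y_k$ is the multiplier estimate.
* **Rule P.** Make a safeguarded update with $(s_k^P,H_ks_k^P)$, and then apply Rule S.

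Given $b\ge2$, call iteration $j$ *good* if the first pair $(s,q)$ that it uses, after safeguarding, satisfies

$$\|B_js\|^2\le b\,s^TB_js\quad\text{and}\quad q^Ts\le b\,s^TB_js. \tag{3.4}$$

Otherwise call it *bad*. The next lemma is a form of the self-correcting property in [12, 1].

**LEMMA 3.2.** *Under either rule and for $k\ge1$, we have $\|B_j\|\le Ck$ for $j\le k$, and at most $Ck/\log b$ of the first $k$ iterations are bad. The constant $C$ is independent of $b$.*

*Proof.* For one update let $\mathsf a=\|Bs\|^2/s^TBs$ and $\mathsf d=q^Ts/s^TBs$. Then

$$\operatorname{tr}B_+\le\operatorname{tr}B-\mathsf a+M\quad\text{and}\quad\det B_+=\mathsf d\det B .$$

The first $k$ iterations make at most $2k$ updates. Hence all traces are at most $Ck$, and $\sum\mathsf a\le Ck$.

If $q$ was retained, then $1/\mathsf d\le5$. Otherwise $1/\mathsf d=s^TBs/\|s\|^2\le\mathsf a$. Thus $\sum\max(0,-\log\mathsf d)\le Ck$. Since $\sum\log\mathsf d\le n\log(Ck)-\log\det B_0$, we also have $\sum\max(0,\log\mathsf d)\le Ck$. A bad iteration has $\mathsf a>b$ or $\mathsf d>b$, and the count follows. ∎

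**THEOREM 3.3.** *Let $\{x_k\}$ and $\{H_k\}$ be bounded. Then $\min_{j<k}\chi_j=o(k^{-\theta})$ in each of the following cases:*

(i) *$\theta=\frac14$, Rule S is used, and there is no accelerator;*

(ii) *$\theta=\frac13$, Rule S is used, there is no accelerator, $f$ and $c$ are of class $C^3$, $\{y_k\}$ is bounded, and $H_k=\nabla_{xx}\mathcal L(x_k,y_k)$;*

(iii) *$\theta=\frac12$, Rule P is used, and the steps are any that satisfy (2.1).*

*Proof.* Suppose that (3.1) holds for arbitrarily large $k$, and let $h\ge1$ bound $\|H_j\|$. By Lemmas 2.3 and 3.2, at least $\kappa k/2$ of the iterations $\lfloor k/2\rfloor\le j<k$ are successful when $k$ is large.

In all three cases the first update of iteration $j$ is along $s_j^P$, so a good iteration satisfies (2.2). By Corollary 2.2, a good iteration $j<k$ is very successful if

$$\Delta_j\le\bar\Delta:=\min\big(\Delta_0,\ \epsilon/(C_0(b+h))\big).$$

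Consider $L_j=\max\big(0,\log(\eta_c\bar\Delta/\Delta_j)\big)$, for which $L_0=0$. A bad iteration increases $L_j$ by at most $\log(1/\eta_c)$. A good iteration does not increase it, and decreases it by $\log\eta_e$ if $\Delta_j\le\eta_c\bar\Delta/\eta_e$. By Lemma 3.2, at most $Ck/\log b$ iterations $j<k$ are therefore bad or have $\Delta_j\le\eta_c\bar\Delta/\eta_e$.

Fix $b$, independently of $k$, so that this number is at most $\kappa k/4$. At least $\kappa k/4$ of the iterations $\lfloor k/2\rfloor\le j<k$ are then successful, are good, and have $\Delta_j\ge\epsilon/C$. For these, (2.4) gives $D_j\ge\epsilon^2/C$. We claim that they satisfy $\Phi_j\ge\epsilon^{1/\theta}/C$.

*Case* (i). The claim follows from (2.5).

*Case* (ii). Here $s=\alpha_js_j^P$. We have $s^TH_js\le C(q^Ts+\|s\|^3)$, by Taylor's theorem if $q$ was retained and by boundedness of $H_j$ otherwise. Dividing by $\alpha_j^2$ and using (3.4) and Lemma 2.1 gives

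$$(s_j^P)^TH_js_j^P\le C(D_j+\alpha_j)\le C(D_j+\Phi_j/D_j).$$

Now (2.3) yields $\Phi_j\ge\min(D_j,D_j^3/\Phi_j)/C$. Hence $\Phi_j\ge\min(D_j,D_j^{3/2})/C\ge\epsilon^3/C$.

*Case* (iii). Here $s=s_j^P$, and $q$ is $H_js$ or $s$. Thus $s^TH_js\le h\,q^Ts\le hbD_j$, and (2.3) yields $\Phi_j\ge D_j/C\ge\epsilon^2/C$.

In each case $\phi_{\lfloor k/2\rfloor}-\phi_k\ge\epsilon_0^{1/\theta}/C$ for arbitrarily large $k$, which contradicts the convergence of $\{\phi_k\}$. ∎

The combination missing from this theorem is Rule S with an accelerator. We now show that it can fail.

## 4. The lower bound

The variables are $x=(\bar x,v)$ with $\bar x=(w,u,z)\in\mathbb R\times\mathbb R\times\mathbb R^d$, and the only constraint is $c(x)=v\ge0$. Bars and superscripts denote the corresponding parts of other vectors.

All iterates lie on the face $v=0$, where the accelerator takes Newton steps. These steps zigzag in $w$, and a slight tilt toward $u$ makes the BFGS matrices accumulate a coupling between $u$ and $v$. The coupling keeps the predictor's multiplier positive even after $\partial f/\partial v$ has become negative, so the constraint is never released. The variable $z$ serves only to keep the iterates apart.

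Fix an integer $p\ge2$ and exponents $\theta,\beta\ge0$ and $0\le\gamma<1$ such that

$$4\theta+2\beta+\gamma=1+4\nu,\qquad0<\nu<\tfrac14. \tag{4.1}$$

Set $a=\frac12(1-\gamma)+\nu$. Then

$$a+\nu=2\theta+\beta<1,\qquad a>\nu,\qquad a>\theta. \tag{4.2}$$

Let $\nu_0=\nu$ if $\theta=0$, and $\nu_0=\min(\nu,\theta)$ otherwise. Fix an integer $d>2p/\nu_0$.

The iterations come in blocks of six, numbered $i=N,N+1,\dots$ for a large integer $N$. We always write $k=6(i-N)+j$ with $0\le j\le5$. Until $N$ is fixed, implied constants are independent of $i$ and $N$, and $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in $i\ge N$.

### 4.1. The iterates and gradients

Define the scales

$$\ell_i=N^{-(1+\nu)/2}(N/i)^{1/d},\qquad\omega_i=i^{-1-\nu}/\ell_i,\qquad\Lambda_i=\ell_i/\omega_i=(i/N)^{1+\nu-2/d}\ge1,$$

and the sequences

$$K_i=1+i^{a-\nu}-N^{a-\nu},\qquad Z_i=i^{a-\theta}-N^{a-\theta},\qquad G_i=\tfrac12i^{-\theta}-Z_ii^{-a}=N^{a-\theta}i^{-a}-\tfrac12i^{-\theta}.$$

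Let $\tau_i>0$ and $\psi_i>0$ solve

$$9\Lambda_i\tau_i^2=K_{i+1}-K_i\quad\text{and}\quad\psi_i\tau_i=\omega_i(Z_{i+1}-Z_i). \tag{4.3}$$

Each block receives a label $E_i\in\mathbb R^d$. Let $P_i$ run cyclically through the signed coordinate vectors $e_1,-e_1,\dots,e_d,-e_d$. Choose the labels successively so that

$$\|E_i-\tfrac12\ell_iP_i\|\le\frac{\ell_i}{8d}\quad\text{and}\quad\|E_i-E_l\|\ge\rho_i:=\frac{\ell_i}{8d}\,i^{-1/d}\quad(N\le l<i). \tag{4.4}$$

This is possible by comparison of volumes, since fewer than $i$ balls of radius $\rho_i$ cannot cover a ball of radius $\ell_i/(8d)$. Note that $\frac38\ell_i\le\|E_i\|\le\frac58\ell_i$.

Throughout block $i$ we set $z_k=E_i$, $v_k=0$, and $g_k^z=0$. The other components of $x_k$ and $g_k$ are as follows.

| $j$ | $w_k$ | $u_k$ | $g_k^w$ | $g_k^u$ | $g_k^v$ |
|---|---|---|---|---|---|
| 0 | $0$ | $0$ | $-\omega_i$ | $-i^{-a}$ | $G_i$ |
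| 1 | $3\ell_i$ | $0$ | $\omega_i$ | $-i^{-a}$ | $G_i$ |
| 2 | $\ell_i$ | $-4\ell_i\tau_i$ | $-\omega_i$ | $-i^{-a}$ | $G_i-\psi_i$ |
| 3 | $5\ell_i$ | $0$ | $\omega_i$ | $-i^{-a}$ | $G_i$ |
| 4 | $2\ell_i$ | $0$ | $-\omega_i$ | $-(i+1)^{-a}$ | $G_{i+1}$ |
| 5 | $4\ell_i$ | $0$ | $\omega_i$ | $-(i+1)^{-a}$ | $G_{i+1}$ |

Put $s_k=x_{k+1}-x_k$ and $q_k=g_{k+1}-g_k$, and normalize these vectors by writing

$$t_k=\frac{\bar s_k}{s_k^w}=(1,t_k^u,t_k^z),\qquad\mu_k=\frac{q_k^w}{s_k^w},\qquad\zeta_k=\frac{q_k^u}{q_k^w},\qquad\xi_k=\frac{q_k^v}{q_k^w}.$$

The first table gives the following values. An asterisk marks an entry whose exact value is not needed.

| $j$ | $s_k^w/\ell_i$ | $\Lambda_i\mu_k$ | $t_k^u$ | $t_k^z$ | $\zeta_k$ | $\xi_k$ |
|---|---|---|---|---|---|---|
| 0 | $3$ | $2/3$ | $0$ | $0$ | $0$ | $0$ |
| 1 | $-2$ | $1$ | $2\tau_i$ | $0$ | $0$ | $\psi_i/(2\omega_i)$ |
| 2 | $4$ | $1/2$ | $\tau_i$ | $0$ | $0$ | $\psi_i/(2\omega_i)$ |
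| 3 | $-3$ | $2/3$ | $0$ | $0$ | $\ast$ | $\ast$ |
| 4 | $2$ | $1$ | $0$ | $0$ | $0$ | $0$ |
| 5 | $-4$ | $1/2+o(1)$ | $0$ | $(E_i-E_{i+1})/(4\ell_i)$ | $0$ | $0$ |

In particular,

$$q_k^Ts_k=q_k^ws_k^w\ge4i^{-1-\nu},\qquad0<\mu_k\le1,\qquad\|t_k^z\|\le\tfrac5{16}. \tag{4.5}$$

Since $K_{i+1}-K_i=\Theta(i^{a-\nu-1})$, $Z_{i+1}-Z_i=\Theta(i^{a-\theta-1})$, and $\ell_i\omega_i=i^{-1-\nu}$, equation (4.3) gives

$$\tau_i=o(1),\qquad\Big(\frac{\tau_ii^{-a}}{\omega_i}\Big)^2=\frac{(K_{i+1}-K_i)\,i^{-2a}}{9\ell_i\omega_i}=O(i^{-a}), \tag{4.6}$$

and also $\psi_i^2=9\ell_i\omega_i(Z_{i+1}-Z_i)^2/(K_{i+1}-K_i)=O(i^{a-2\theta-2})$. Moreover $G_{i+1}-G_i=O(i^{-\theta-1})$. Therefore

$$q_k^v=O(i^{a/2-\theta-1}),\qquad q_k^u=O(i^{-a-1}),\qquad\zeta_k=O(\ell_ii^{\nu-a})=o(1). \tag{4.7}$$

### 4.2. The matrices $B_k$

Let $B_0=I$, and obtain $B_{k+1}$ from (3.2) with the pair $(s_k,q_k)$. By (4.5), all these matrices are positive definite. They can be written in closed form.

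Put $t_{-1}=(1,0,0)$, $\mu_{-1}=1$, and $\zeta_{-1}=\xi_{-1}=0$, and define

$$n_k=(-\zeta_k,1,0),\qquad\delta_k=t_{k-1}-t_k=(0,\delta_k^u,\delta_k^z).$$

Starting from $\hat K_0=1$, $\hat Z_0=0$, and $R_0=I$, let

$$\hat K_{k+1}=\hat K_k+\frac{(\delta_k^u)^2}{\mu_{k-1}},\qquad\hat Z_{k+1}=\hat Z_k+\xi_{k-1}\delta_k^u,\qquad R_{k+1}=R_k+\frac{\delta_k^z(\delta_k^z)^T}{\mu_{k-1}}. \tag{4.8}$$

**LEMMA 4.1.** *For every $k$,*

$$B_k=\begin{pmatrix}A_k&A_k\pi_k\\ \pi_k^TA_k&1+\pi_k^TA_k\pi_k\end{pmatrix}, \tag{4.9}$$

*where*

$$A_k^{-1}=\frac{t_{k-1}t_{k-1}^T}{\mu_{k-1}}+\hat K_k\,n_{k-1}n_{k-1}^T+\operatorname{diag}(0,0,R_k),\qquad\pi_k=\xi_{k-1}t_{k-1}+\hat Z_k\,n_{k-1}. \tag{4.10}$$

*Moreover, $K_i\le\hat K_k\le K_{i+1}$ and $Z_i\le\hat Z_k\le Z_{i+1}$.*

*Proof.* The formulas hold for $k=0$. Assume that they hold for $k$.

Since $s_k^v=0$, the leading block $A_{k+1}$ is the BFGS update of $A_k$ by $(\bar s_k,\bar q_k)$. The determinants of $A_k$ and $B_k$ are multiplied by the same factor, so the Schur complement remains one. This proves (4.9) for some $\pi_{k+1}$. With $V=I-\bar s_k\bar q_k^T/q_k^Ts_k$, we have

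$$A_{k+1}^{-1}=VA_k^{-1}V^T+t_kt_k^T/\mu_k\quad\text{and}\quad\pi_{k+1}=V\pi_k+\xi_kt_k. \tag{4.11}$$

The first identity is the inverse BFGS formula. For the second, the secant equation $A_{k+1}\bar s_k=\bar q_k$ gives

$$A_{k+1}(V\pi_k+\xi_kt_k)=A_k\pi_k-A_k\bar s_k\frac{\bar s_k^TA_k\pi_k}{\bar s_k^TA_k\bar s_k}+\bar q_k\frac{q_k^v}{q_k^Ts_k},$$

which is the off-diagonal block of $B_{k+1}$.

The matrix $V$ maps $(w,u,z)$ to $(w,u,z)-(w+\zeta_ku)t_k$. It annihilates $t_k$ and fixes every vector $(0,0,z)$. The second table shows that $t_k=(1,0,0)$ whenever $\zeta_k$ or $\zeta_{k-1}$ is nonzero. Hence

$$Vn_{k-1}=n_k\quad\text{and}\quad Vt_{k-1}=V\delta_k=\delta_k^un_k+(0,0,\delta_k^z).$$

Also, $\delta_k^z\ne0$ only for $j\in\{0,5\}$, and then $\delta_k^u=\xi_{k-1}=0$. Substitution into (4.11) therefore produces no mixed terms and gives (4.10) for $k+1$.

Within a block, $\delta_k^u\ne0$ only for $j=1,2,3$. The corresponding increments of $\hat K_k$ are $6\Lambda_i\tau_i^2$, $\Lambda_i\tau_i^2$, and $2\Lambda_i\tau_i^2$. Those of $\hat Z_k$ are $0$, $\psi_i\tau_i/(2\omega_i)$, and $\psi_i\tau_i/(2\omega_i)$. The last claim follows from (4.3), since $K_N=1$ and $Z_N=0$. ∎

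**LEMMA 4.2.** *If $N$ is large enough, then every pair $(s_k,q_k)$ satisfies (3.3) with $B=B_k$ and $M=2$. For each such $N$, we have $\|B_k\|=O(k^\beta)$ as $k\to\infty$.*

*Proof.* Equations (4.2), (4.5), and (4.7) give

$$\|q_k\|^2/q_k^Ts_k=\mu_k(1+\zeta_k^2)+O(i^{\beta-1})\le1+o(1),$$

which proves the second test.

Let $T_k$ have as columns $t_{k-1}$, $n_{k-1}$, and the coordinate vectors of the $z$-space. Its entries are bounded, and its determinant is $1+\zeta_{k-1}t_{k-1}^u=1$. By (4.10),

$$T_k^TA_kT_k=\operatorname{diag}(\mu_{k-1},\,1/\hat K_k,\,R_k^{-1})\preceq I. \tag{4.12}$$

Thus $\|A_k\|\le C$ and

$$\|B_k\|\le\|A_k\|+1+\mu_{k-1}\xi_{k-1}^2+\hat Z_k^2/\hat K_k\le C+Z_{i+1}^2/K_i,$$

where we have used $\mu_k\xi_k^2=(q_k^v)^2/q_k^Ts_k\le2$. For fixed $N$, the last term is asymptotic to $i^{a+\nu-2\theta}=i^\beta$.

It remains to verify the first test. Since $\delta_k^u\zeta_{k-1}=0$, we have $t_k=T_k(1,-\delta_k^u,-\delta_k^z)$. Equation (4.12) then gives

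$$\frac{s_k^TB_ks_k}{q_k^Ts_k}=\frac{\mu_{k-1}}{\mu_k}\left(1+\frac{(\delta_k^u)^2}{\mu_{k-1}\hat K_k}+\frac{(\delta_k^z)^TR_k^{-1}\delta_k^z}{\mu_{k-1}}\right). \tag{4.13}$$

The first factor is at most $2+o(1)$. The middle term in parentheses is at most $K_{i+1}-K_i=o(1)$. To bound (4.13) by five, it suffices to bound the last term by one. We use $\|\delta_k^z\|\le\frac5{16}$ and $1/\mu_{k-1}\le(2+o(1))\Lambda_i$.

*Case* 1. $i\le2N$. Here $\Lambda_i\le2^{5/4}$ and $R_k\succeq I$, so the last term is at most $5(5/16)^2<1$ for large $N$.

*Case* 2. $i>2N$. If $P_l=e_m$, then (4.4) shows that the final step of block $l$ has $\|t^z-\frac14e_m\|\le1/(8d)$ for large $N$. This step adds $\Lambda_lt^z(t^z)^T$ to $R$. Every unit vector $z$ has a component with $|z_m|\ge1/d$, and for that $m$ we obtain $|z^Tt^z|\ge1/(8d)$. Each $m$ occurs once in every $2d$ blocks. Summing over $i/2\le l<i$ gives $R_k\succeq(i\Lambda_i/C)I$, so the last term is $O(1/i)=o(1)$. ∎

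### 4.3. The predictor step

**LEMMA 4.3.** *The vector $\hat s_k=(-A_k^{-1}\bar g_k,0)$ satisfies $\|\hat s_k\|=o(1)$ and*

$$g_k+B_k\hat s_k=(0,\lambda_k),\qquad\text{where}\quad\lambda_k=g_k^v-\pi_k^T\bar g_k=\big(\tfrac12+o(1)\big)i^{-\theta}. \tag{4.14}$$

*Proof.* The tables and (4.6)–(4.7) give

$$|t_{k-1}^T\bar g_k|=(1+o(1))\,\omega_i\quad\text{and}\quad n_{k-1}^T\bar g_k=-(1+o(1))\,i^{-a}.$$

Since $g_k^z=0$, equation (4.10) yields

$$\|A_k^{-1}\bar g_k\|=O(\Lambda_i\omega_i+K_{i+1}i^{-a})=O(\ell_i+i^{-\nu})=o(1).$$

The expression for $g_k+B_k\hat s_k$ follows from (4.9). By (4.7), both $g_k^v-G_i$ and $\xi_{k-1}t_{k-1}^T\bar g_k$ are $O(i^{a/2-\theta-1})=o(1)\,i^{-\theta}$. By Lemma 4.1, $\hat Z_k=Z_i+O(i^{a-\theta-1})$, and $0\le Z_i\le i^{a-\theta}$. Therefore

$$\lambda_k=G_i+Z_ii^{-a}+o(1)\,i^{-\theta},$$

and (4.14) follows from the definition of $G_i$. ∎

### 4.4. The objective function and the accelerator step

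By the tables and (4.6),

$$\vartheta_k:=-g_k^Ts_k=(1+o(1))\,\omega_i|s_k^w|=\Theta(i^{-1-\nu}).$$

We also have $\|x_k\|+\|s_k\|=O(\ell_i)=o(1)$ and $|g_k^v|\le\frac12+o(1)$. We now fix $N$ so large that Lemma 4.2 applies and, for all $k$,

$$\vartheta_k>0,\quad0<\lambda_k<1,\quad|g_k^v|<1,\quad\|x_k\|<1,\quad\max(\|s_k\|,\|\hat s_k\|)<\tfrac12\min(1,\tau_f)\Delta_0. \tag{4.15}$$

From here on constants may depend on $N$. Define

$$f_k=\tfrac12\sum_{l\ge k}\vartheta_l,\qquad\bar H_k=\frac{\bar g_k\bar g_k^T}{\vartheta_k}+\vartheta_k\Big(I-\frac{\bar s_k\bar s_k^T}{\|\bar s_k\|^2}\Big),\qquad H_k=\operatorname{diag}(\bar H_k,0).$$

The matrix $\bar H_k$ is positive definite because $\bar g_k^T\bar s_k\neq0$. Furthermore,

$$\bar H_k\bar s_k=-\bar g_k,\qquad f_k=O(i^{-\nu}),\qquad\|H_k\|=O(\Lambda_i^{-1}+i^{1+\nu-2a})=O(i^{\gamma-\nu}). \tag{4.16}$$

**LEMMA 4.4.** *There is a function $f\in C^p(\mathbb R^{d+3})$, growing superlinearly at infinity, such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$. If $\gamma=0$, it also satisfies $\nabla^2f(x_k)=H_k$.*

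*Proof.* We first show that $x_k$ is at distance at least $\rho_i/4$ from every other iterate. Within block $i$, the $w$-components differ by at least $\ell_i$. Earlier blocks are covered by (4.4). For a later block $l$ with $\ell_l\ge\ell_i/2$, we have $\|E_l-E_i\|\ge\rho_l\ge\rho_i/4$. For the remaining blocks,

$$\|E_i\|-\|E_l\|\ge\tfrac38\ell_i-\tfrac5{16}\ell_i\ge\rho_i/4 .$$

The closed balls of radius $\rho_i/10$ about the iterates are therefore disjoint.

Let $g_*=(0,-\frac12)$ if $\theta=0$, and $g_*=0$ otherwise. Let $\tilde H_k=H_k$ if $\gamma=0$, and $\tilde H_k=0$ otherwise. By the first table, (4.7), and (4.16), all coefficients of

$$Q_k(s)=f_k+(g_k-g_*)^Ts+\tfrac12s^T\tilde H_ks$$

are $O(i^{-\nu_0})$. Take a $C^\infty$ function $\varphi$ that is supported in the unit ball and equals one near the origin, and set

$$f(x)=g_*^Tx+\max(0,\|x\|^2-1)^{p+1}+\sum_{k\ge0}\varphi\Big(\frac{10(x-x_k)}{\rho_i}\Big)Q_k(x-x_k).$$

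Since $\rho_i=\Theta(i^{-2/d})$, the $k$th term of the series has $C^p$-norm $O(i^{2p/d-\nu_0})$, which tends to zero by the choice of $d$. The supports are disjoint, so the series converges in the $C^p$-norm. Near $x_k$ we have $f(x)=g_*^Tx+Q_k(x-x_k)$. As $g_*^Tx_k=0$, the interpolation conditions hold. ∎

We can now prove the main result.

**THEOREM 4.5.** *Let $\theta,\beta\ge0$ and $0\le\gamma\le1$ satisfy $4\theta+2\beta+\gamma>1$. Fix an integer $p\ge2$, a penalty parameter $\sigma\ge1$, the parameters of the algorithm, and one of the accelerators* (EQP), (EQP-ACP), *and* (EIQP). *Then there are a problem with a $C^p$ objective, one bound constraint, and bounded level sets of $\phi$, and a run on it with $B_0=I$ and Rule S, such that the following hold:*

(i) *$\|B_k\|=O(k^\beta)$ and $\|H_k\|=O(k^\gamma)$, and $H_k$ is the exact Hessian if $\gamma=0$;*

(ii) *every secant pair satisfies (3.3);*

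(iii) *at every iteration the subproblems are solved globally with inactive trust-region constraints, the accelerator step is used in full, and $r_k=1$;*

(iv) *$x_k\to0$, and $\chi_k\ge(k+1)^{-\theta}/C$ for all $k$.*

*If $\theta=0$, the limit is not a critical point of $\phi$. For* (EQP) *and* (EQP-ACP), *the problem and the iterates are the same for all $\sigma\ge1$, and when $\theta=0$ the limit is not a KKT point of* (NP).

*Proof.* Multiplying $(\theta,\beta,\gamma)$ by a factor in $(0,1)$ only strengthens the conclusions. We may therefore assume (4.1) and $\gamma<1$. We show by induction that the algorithm generates the points $x_k$ and matrices $B_k$ constructed above, with $\Delta_k\ge\Delta_0$.

*Case* 1. *The accelerator is* (EQP) *or* (EQP-ACP). Use the function $f$ of Lemma 4.4. The subdifferential of $\sigma\max(0,-v)$ at zero is $[-\sigma,0]$, and $0<\lambda_k<\sigma$. By (4.14), $\hat s_k$ is the unique unconstrained minimizer of $M_k^B$. By (4.15) it lies strictly inside the trust-region. Hence $s_k^P=\hat s_k$.

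The Cauchy step and the approximate Cauchy point are multiples of $s_k^P$. The linearized constraint is thus active at all three points, and either accelerator minimizes $M_k^H$ over the face $s^v=0$ within its trust-region. By (4.16), the unique minimizer over the whole face is $s_k$. By (4.15), it lies strictly inside that trust-region.

The face contains $s_k^{CP}$, so (2.1) holds. There is no other constraint to shorten the step, and the full step is therefore $s_k$. Moreover,

$$\Delta M_k^H(s_k)=\tfrac12\vartheta_k=f_k-f_{k+1}.$$

Thus $r_k=1$, the next iterate is $x_{k+1}$, and the radius does not decrease. The constraint is linear, so the secant pair is $(s_k,q_k)$ for every multiplier estimate. By Lemma 4.2 it passes both tests, and Rule S produces $B_{k+1}$. This completes the induction and, with Lemmas 4.2 and 4.4 and (4.16), proves (i)–(iii).

Direct maximization of $\Delta M_k^L$ gives

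$$\chi_k=\|\bar g_k\|_1+\max(0,\,-g_k^v,\,g_k^v-\sigma). \tag{4.17}$$

This is positive for every $k$. Since $a>\theta$, we have $i^\theta g_k^v\to-\frac12$. Together with $\ell_i\to0$, this proves (iv). If $\theta=0$, continuity gives $\nabla f(0)=(0,-\frac12)$. The origin is then neither critical for $\phi$ nor a KKT point. Nothing in the construction depends on $\sigma$.

*Case* 2. *The accelerator is* (EIQP). Use the objective $f(\bar x,-v)+\sigma v$. This replaces $g_k^v$, $q_k^v$, $\pi_k$, and $\lambda_k$ by

$$\sigma-g_k^v,\qquad-q_k^v,\qquad-\pi_k,\qquad\sigma-\lambda_k,$$

respectively. It leaves $A_k$, $H_k$, $\|B_k\|$, the tests (3.3), and the value (4.17) unchanged. Since $0<\sigma-\lambda_k<\sigma$, the predictor is again $\hat s_k$.

The linearized constraint holds at $s_k^{CP}$, so (EIQP) imposes it explicitly. Written in terms of the total step, and without its other two constraints, the subproblem is

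$$\text{minimize}\quad\bar g_k^T\bar s+\tfrac12\bar s^T\bar H_k\bar s+(\sigma-g_k^v)s^v\quad\text{subject to}\quad s^v\ge0 .$$

Because $\sigma-g_k^v>0$, its unique solution is $s_k$. The vector $s_k^A=s_k-s_k^{CP}$ lies strictly inside the accelerator trust-region by (4.15). It also satisfies the descent-constraint, since its $v$-component is zero and

$$(\bar g_k+\bar H_k\bar s_k^{CP})^T\bar s_k^A=-(\bar s_k^A)^T\bar H_k\bar s_k^A\le0 .$$

The subproblem is convex, so $s_k^A$ is its only local solution. The full step is $s_k$, and (i)–(iv) follow as in Case 1. If $\theta=0$, then (iv) and continuity of the criticality measure show that the limit is noncritical. ∎

Theorems 3.1 and 4.5 together give the equivalence stated in the abstract. We finish by comparing three variants of the method on a single problem.

**COROLLARY 4.6.** *Let $\sigma\ge1$, use exact Hessians and $B_0=I$, and fix one of the three accelerators.*

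(i) *For each $\beta>\frac12$ there is a $C^3$ problem on which the accelerated method with Rule S has $\|B_k\|=O(k^\beta)$ and converges to a noncritical point of $\phi$.*

(ii) *For each $\theta>\frac14$ there is a $C^3$ problem on which that method has bounded iterates and matrices, and needs $\Omega(\epsilon^{-1/\theta})$ iterations to reach $\chi_k\le\epsilon$ as $\epsilon\to0$.*

*On each of these problems and from the same starting point, $\min_{j<k}\chi_j$ is $o(k^{-1/3})$ if the accelerator is omitted, and $o(k^{-1/2})$ if Rule P is used, unless the run stops at a critical point.*

*Proof.* Apply Theorem 4.5 with $p=3$ and exponents $(0,\beta,0)$ or $(\theta,0,0)$. The level sets of $\phi$ are bounded, so every run has bounded iterates and Hessians. The constraint is linear, so the multiplier estimates have no effect and may be taken to be zero. Parts (ii) and (iii) of Theorem 3.3 now apply. ∎

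## 5. Conclusions and future work

Within polynomial growth classes, we have determined how far the global convergence theorem of [7] extends. When the iterates and $H_k$ are bounded, the bound on $B_k$ may be relaxed to $O(k^{1/2})$ and to no higher power. Under the original assumptions the rate is $o(k^{-1/4})$, and that exponent cannot be increased. Both limits hold for matrices that the BFGS formula itself generates.

For bounded matrices, the decrease condition (2.1) makes the choice of accelerator immaterial to convergence. Section 4 shows that this is no longer so when the accelerator also supplies the data from which $B_k$ is built. Rule P restores convergence at the price of one product $H_ks_k^P$ and one further rank-two update, with no additional function or gradient evaluations.

Two questions remain. Our construction relies on the long memory of the BFGS formula, so it does not decide whether the exponent four is attained by the limited-memory updates suggested in [7, 8]. Our objectives are also nonconvex and only finitely differentiable, and we do not know whether Rule S with an accelerator can fail on convex or analytic problems.
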